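# A Short Proof of Causal Coarsening for Utility-Maximizing Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinney and Watson (2020) show that, for almost every joint distribution, values of a cause with equal observed expected utility are either all optimal interventions or all sub-optimal ones. Their proof varies the distribution of a confounder and analyzes the quadratic constraint that results. I give a proof of a few lines that moves probability between two values of the effect instead. Expected utility changes linearly under this move, and Fubini's theorem is the only tool needed. The proof covers every utility function and assumes nothing about the form of the confounding. A separate short argument gives two sharper versions, in which all but one of the conditional probability tables are held fixed.

**Keywords:** Causal Feature Learning; Causal Coarsening Theorem; Expected Utility; Null Sets.

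## 1. Introduction

Experiments usually cost more than observations. An agent who is looking for the best intervention would therefore like to sort the options into groups using observational data, and then test one option from each group. This is safe as long as no group contains both an optimal option and a sub-optimal one.

Chalupka et al. (2015, 2016b, 2017) introduced guarantees of this kind, called *causal coarsening theorems*, for groups defined by conditional distributions. Their method extends Meek's (1995) proof that almost all discrete Bayesian networks are faithful. One writes failure as a polynomial constraint, shows that the constraint is non-trivial, and concludes that its solutions have measure zero. Kinney and Watson (2020) adapt this method to groups defined by expected utility. Huang et al. (2025) use it again for binned continuous variables. I know of no proof of Kinney and Watson's theorem other than their own.

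The proof given here starts from the observation that an exact tie is already exceptional, whether or not it is misleading. Its closest antecedent is an informal remark of Chalupka et al. (2016a), that the strict equalities needed for non-trivial macrovariables describe a measure-zero event. With utilities there is one exception, since the utility function can force a tie. But a forced tie persists under intervention, and any other tie is broken by a single transfer of probability. Perturbing along a line is itself a standard device; Boeken et al. (2024), for example, use interpolation to study faithfulness.

Sect. 2 states the theorem. Sect. 3 locates the difficulty in the existing proof, and Sect. 4 explains how to avoid it. Sect. 5 discusses what the theorem does and does not guarantee. The complete proof is in Appendix A, and it needs only the definitions of Sect. 2.

## 2. Pragmatic Causal Coarsening

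Let $C$, $E$, and $Z$ be variables in a causal Bayesian network. As in Kinney and Watson's proof, their ranges $R_C$, $R_E$, and $R_Z$ are finite, and $u:R_C\times R_E\to\mathbb{R}$ is an arbitrary fixed utility function. Write $p(e\mid\hat c)$ for the probability of $e$ when an intervention sets $C$ to $c$. The *observational* and *interventional* expected utilities of $c$ are

$$
O(c)=\sum_{e}u(c,e)\,p(e\mid c),\qquad I(c)=\sum_{e}u(c,e)\,p(e\mid \hat c).
$$

These give two equivalence relations on $R_C$:

> **Pragmatic Causal Equivalence:** $c\sim_{pc}c'$ iff both of $c,c'$ maximize $I$ or neither does.

> **Observational Pragmatic Causal Equivalence:** $c\sim_{opc}c'$ iff $O(c)=O(c')$.

The coarsenings $C^{pc[E]}$ and $C^{opc[E]}$ are the variables whose values are the classes of $\sim_{pc}$ and $\sim_{opc}$, respectively. The range of the first is a *quotient set* of the range of the second when $c\sim_{opc}c'$ always implies $c\sim_{pc}c'$.

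The joint distributions $p(c,e,z)$ form a simplex, which carries the Lebesgue measure of its affine hull. A set of measure zero is called *null*. The boundary of the simplex is null, and it contains every distribution for which $O$ is undefined.

**Proposition 1** (Kinney and Watson 2020, Prop. 2). *Suppose that $C$ is an ancestor of $E$, and that $Z$ may confound their relationship. For every utility function $u$, the range of $C^{pc[E]}$ is a quotient set of the range of $C^{opc[E]}$ for all joint distributions of $(C,E,Z)$ outside a null set.*

One more term will be useful:

> **Spurious Tie:** $c$ and $c'$ are *tied* iff $O(c)=O(c')$. The tie is *spurious* iff, in addition, $I(c)\neq I(c')$.

Since $I(c)=I(c')$ implies $c\sim_{pc}c'$, the quotient property can fail only if there is a spurious tie.

## 3. Difficulties in the Existing Proof

Kinney and Watson, following Chalupka et al. (2017), fix the tables $p(e\mid c,z)$ and $p(c\mid z)$ and let $p(z)$ vary. This moves the numerator and the denominator of both $O(c)$ and $O(c')$, so a tie becomes a quadratic equation in $p(z)$. To show that the equation is non-trivial, they find coefficients of opposite signs, distinguish cases by the indices of those coefficients, and perturb the uniform distribution. They then apply Okamoto's (1973) lemma on the zeros of polynomials and integrate over the fixed tables.

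This route also needs a positivity condition, because varying $p(z)$ does not always break a spurious tie. Take $R_C=\{c_1,c_2\}$, $R_Z=\{z_1,z_2\}$, $R_E=\{0,1\}$, and $u(c,e)=e$. Let $Z=z_j$ force $C=c_j$, and set

$$
p(E{=}1\mid c_1,z_1)=p(E{=}1\mid c_2,z_2)=\tfrac12,\qquad p(E{=}1\mid c_1,z_2)=1,\qquad p(E{=}1\mid c_2,z_1)=0.
$$

For every positive $p(z)$ we have $O(c_1)=O(c_2)=1/2$, while $I(c_1)-I(c_2)=1/2$. Tables with zero entries form a null set, so the example leaves Proposition 1 intact. It does suggest that $p(z)$ is an awkward parameter to vary.

## 4. Breaking Ties Directly

It is easier to vary the effect, and to do so under just one value of the cause. To illustrate, keep the ranges and utility of Sect. 3, let $Z$ be a common cause of $C$ and $E$, and take the distribution in Table 1.

| | $E=0$ | $E=1$ |
|---|---|---|
| $c_1,z_1$ | $.225-t$ | $.150+t$ |
| $c_1,z_2$ | $.025$ | $.100$ |
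| $c_2,z_1$ | $.100$ | $.025$ |
| $c_2,z_2$ | $.150$ | $.225$ |

*Table 1: A line of joint distributions.*

At $t=0$ there is a spurious tie, since $O(c_1)=O(c_2)=.5$, while $I(c_1)=.6$ and $I(c_2)=.4$. Changing $t$ affects neither $p(c_1)$ nor any cell that involves $c_2$. Hence $O(c_1)=.5+2t$ and $O(c_2)=.5$, and no other point of the line is a tie.

The same transfer works in any model, unless $u(c,\cdot)$ and $u(c',\cdot)$ are both constant. In that case the distribution of the effect is irrelevant to both expected utilities, so no tie can be spurious. These two observations make up the proof in Appendix A.

Kinney and Watson's proof aims at an intermediate claim about fixed tables, which may be of interest in itself. Part (a) below recovers that claim, with a positivity condition that excludes the example of Sect. 3. Part (b) is a counterpart for arbitrary graphs. Neither part is used to prove Proposition 1.

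**Proposition 2.** *Fix a utility function $u$.*

*(a) In the network with edges $Z\to C$, $Z\to E$, and $C\to E$, fix any table $p(e\mid c,z)$ and any strictly positive table $p(c\mid z)$. The distributions $p(z)$ that produce a spurious tie form a null set.*

*(b) In any causal Bayesian network on finitely many finite-valued variables, including $C$ and $E$, fix the tables of all variables other than $C$. The tables for $C$ that produce a spurious tie form a null set.*

Integrating (b) over the fixed tables shows that Proposition 1 also holds for Lebesgue measure on the parameters of any given graph, however many independence constraints that graph imposes.

## 5. Discussion and Conclusion

The proof of Proposition 1 dispenses with the quadratic constraint, the analysis of its signs, and Okamoto's lemma. It does not even need a formula for $p(e\mid\hat c)$, only the fact that these numbers sum to one over $e$. It therefore applies unchanged whether $Z$ is a common cause, a mediator, or a tuple of other variables.

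The proof also shows why the theorem is true. Outside a null set, two distinct values are tied only if both have the same constant utility. The theorem should therefore not be read as saying that a tie, once observed, is almost certainly genuine. Near the point $t=0$ of Table 1, the tied distributions form a smooth hypersurface. By continuity, $I(c_1)>I(c_2)$ on a whole neighborhood of that point, so the quotient property fails on a set of positive surface measure among the ties. A guarantee that is conditional on a tie would need further assumptions about how ties arise.

## Appendix A: Proof of Proposition 1

*Proof.* The boundary of the simplex is null, so consider only strictly positive distributions. There are finitely many pairs $c\neq c'$. It thus suffices to fix one pair and show that it is spuriously tied only on a null set.

If $u(c,\cdot)$ and $u(c',\cdot)$ are both constant, then $O(c)=I(c)$ and $O(c')=I(c')$, so a tie is never spurious.

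Otherwise, after exchanging $c$ and $c'$ if necessary, there are $e,e'$ with $\delta=u(c,e)-u(c,e')\neq0$. Choose any $z\in R_Z$. Adding $t$ to $p(c,e,z)$ and subtracting $t$ from $p(c,e',z)$ leaves $p(c)$ and $O(c')$ unchanged, and it adds $t\delta/p(c)$ to $O(c)$. So every line in this fixed direction meets the set $\{p: O(c)=O(c')\}$ at most once. This set is Borel because $O$ is continuous in $p$, and hence it is null by Fubini's theorem. ∎

*Remark.* Kinney and Watson compute the measure using the tables $p(z)$, $p(c\mid z)$, and $p(e\mid c,z)$ as coordinates. The proof is the same in those coordinates. Transferring $t$ from $p(e'\mid c,z)$ to $p(e\mid c,z)$ leaves $O(c')$ unchanged and adds $t\delta\,p(z\mid c)$ to $O(c)$.

## Appendix B: Proof of Proposition 2

This argument follows Meek's method, but tests the polynomial at distributions where confounding is absent. It uses the fact that a non-zero real polynomial on $\mathbb{R}^d$ vanishes only on a null set (Okamoto 1973). Interventions have their usual meaning: setting $C$ to $c$ replaces the table for $C$ by a point mass at $c$ and leaves the other tables alone (Pearl 2009).

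*Proof.* Fix $c\neq c'$. The expression

$$
F=p(c')\sum_e u(c,e)\,p(c,e)\;-\;p(c)\sum_e u(c',e)\,p(c',e)
$$

is a polynomial in the free parameters of the table being varied. It equals $p(c)\,p(c')\,\bigl(O(c)-O(c')\bigr)$ whenever $p(c),p(c')>0$. This positivity holds for every $p(z)$ in (a), and for every strictly positive table in (b). If $F$ is not the zero polynomial, then ties form a null set and we are done. So suppose that $F$ vanishes identically. We show that $I(c)=I(c')$ throughout, so that no tie is spurious.

(a) Evaluating $F$ when $Z$ is concentrated at a single value $z$ gives

$$
\sum_e u(c,e)\,p(e\mid c,z)=\sum_e u(c',e)\,p(e\mid c',z).
$$

This holds for each $z$. Since $p(e\mid\hat c)=\sum_z p(z)\,p(e\mid c,z)$, averaging over $z$ gives $I(c)=I(c')$ for every $p(z)$.

(b) Evaluate $F$ at the table that makes $C$ uniform whatever the values of its parents. For this table, conditioning on a value of $C$ is the same as intervening to set it, so $O=I$ and hence $I(c)=I(c')$. Since $I$ does not depend on the table for $C$, the equality holds for every such table. ∎
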